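# WORST-CASE LENGTH OF THE GRADIENT PHASE OF NGTN METHOD ON WELL-CONDITIONED SPARSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NGTN method of Ni takes negative gradient steps on a Huber merit function until every component of the Kuhn-Tucker residual is below a threshold. We study how the length of this phase grows with the number $n$ of variables when the initial residual is bounded in the maximum norm. The main result concerns separable strongly convex problems with Lipschitz Hessian and condition number $\kappa\in(1,2]$, and exact line searches which pass the Goldstein test of the method, with parameters $\epsilon_3\le 1/(2\kappa^2)$ and $\epsilon_4\le(\kappa-1)/48$. The worst-case growth exponent is $1-\Theta(\epsilon_4/(\kappa-1))$. With Ni's parameter values and $\kappa=2$, a sum of $n$ copies of one function of one variable can take $\Omega(n^{0.998})$ iterations, whereas the least-squares merit function needs $O(\log n)$. With bounded steplengths, sparse quadratic problems can take $\Omega(n^\gamma)$ iterations for any $\gamma<1/2$, the number of nonzeros per row depending only on $\gamma$ and $\kappa$.

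*Key words*: Nonlinear programming, Huber merit function, Exact line search, Lower bound.

## 1. Introduction

The NGTN method [8] is designed for large sparse problems of the form

$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\ge0,\quad j=1,\ldots,m, \tag{1.1}$$

where $x\in R^n$. It writes the Kuhn-Tucker conditions as a system $q=0$ and measures the residual by the robust loss of Huber [7]. A truncated Newton direction is tried only when all components of $q$ lie in the quadratic part of the loss. Until then, negative gradient steps are taken under a Goldstein test with sufficient decrease parameter $\epsilon_4$. The convergence results in [8] are asymptotic, and give no bound on the length of this gradient phase.

The switching test is componentwise, and so is the loss. One might therefore expect the phase to be short if the problem is sparse and well conditioned and each initial residual is within a constant factor of the threshold. This seems particularly plausible when the problem consists of $n$ identical uncoupled problems.

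Several examples of slow gradient methods are known. Wolfe [10] showed that exact line search can fail on a nonsmooth convex function. The closest work to ours is that of Asl and Overton [2], who proved failure for all Armijo-Wolfe steps on $a|x^{(1)}|+\sum_{j\ge2}x^{(j)}$ with $a$ large. These failures already occur in two variables and depend on nonsmoothness. For smooth functions, the worst case of exact line search is studied in [4] in terms of the condition number, and in [3] in terms of the accuracy. Huber functions give lower bounds for prescribed steplengths in [5], and asymmetric Huber functions are used for this purpose in [9]. Separable functions give dimension-dependent bounds on path length in [6]. To our knowledge, no lower bound growing polynomially with $n$ was known for the Huber merit function when conditioning, smoothness, sparsity and the size of each initial residual are all fixed.

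In this paper such bounds are proved. Let the condition number be $\kappa\in(1,2]$, and let the Goldstein parameters satisfy $\epsilon_3\le1/(2\kappa^2)$ and $\epsilon_4\le(\kappa-1)/48$. For all large $n$ we construct a separable problem, with identical terms and bounded initial residuals, on which the gradient phase with exact line search has length at least

$$2\epsilon_4\,n^{\,1-15\epsilon_4/(\kappa-1)}. \tag{1.2}$$

Each step counted in (1.2) is the unique minimizer along its ray and passes the Goldstein test. For such steps on separable problems we also prove an upper bound with exponent $1-\epsilon_4/(5(\kappa-1))$. The cause of (1.2) is that the line search gathers the error of all variables into a bounded number of them, from which it is then removed at a bounded rate.

Two further examples concern other steplength rules. Bounded steps can need almost $\sqrt n$ iterations on sparse quadratic problems. For one problem in two variables, with a large but fixed condition number, every choice of Goldstein steps needs a number of iterations proportional to the initial residual.

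Section 2 describes the gradient phase. Upper bounds are proved in Section 3, and the examples are constructed in Section 4. Section 5 discusses the scope of the results.

## 2. Gradient Phase of NGTN Algorithm

### 2.1. Notations

We take $m=0$ in (1.1). Constraints are added to the examples in Section 5. The residual and its Jacobian matrix are then

$$q(x)=\nabla f(x),\qquad Q(x)=\nabla^2f(x).$$

All thresholds $h_j$ of [8] are given a common value $h$. Replacing $f(x)$ by $h^{-2}f(hx)$, we may assume $h=1$. The merit function is

$$F(x)=\sum_{j=1}^n\rho(q_j(x)),\qquad \rho(v)=\begin{cases}v^2/2&|v|\le1,\\ |v|-1/2&|v|>1.\end{cases} \tag{2.1}$$

Let $\psi=\rho'$ act componentwise on vectors. Then $\nabla F=Q\,\psi(q)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

### 2.2. The Iteration

We shall always have $\|Q\|\le1$, so the diagonal scaling matrix in Step 1.2 of [8] is the unit matrix. As long as $\|q(x_k)\|_\infty>1$, the algorithm sets

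$$x_{k+1}=x_k-\alpha_k\nabla F(x_k),\qquad \alpha_k>0. \tag{2.2}$$

Its steplength condition, (2.16) in [8], is the Goldstein test

$$\epsilon_4\le r_k\le1-\epsilon_3,\qquad r_k=\frac{F(x_k)-F(x_{k+1})}{\alpha_k\|\nabla F(x_k)\|^2}, \tag{2.3}$$

where $\epsilon_3,\epsilon_4\in(0,1/2)$. The values used in [8] are $\epsilon_3=0.1$ and $\epsilon_4=10^{-4}$.

A sequence $x_0,\ldots,x_T$ is called a *run of length $T$* if (2.2) and $\|q(x_k)\|_\infty>1$ hold for all $k<T$. The run is *complete* if $\|q(x_T)\|_\infty\le1$. A step is *admissible* if it satisfies (2.3), and *exact* if it minimizes $F$ on the whole ray. A run is admissible or exact if all its steps are.

**Remark.** An admissible run is an initial segment of an execution of NGTN algorithm. In its $T$ iterations no Newton direction is computed, and no termination test $\|q\|_\infty\le\tau_2$ with $\tau_2\le1$ is met.

## 3. Complexity Analysis

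For $\kappa>1$ and an integer $d\ge1$, let $P(n,d,\kappa)$ be the class of twice continuously differentiable functions on $R^n$ which satisfy the following assumptions.

**Assumption 1 (H1)** For all $x$, the eigenvalues of $Q(x)$ lie in $[1/\kappa,1]$.

**Assumption 2 (H2)** For all $x,\bar x$, we have $\|Q(x)-Q(\bar x)\|\le\|x-\bar x\|$.

**Assumption 3 (H3)** Each $q_j$ depends on at most $d$ variables.

Such a function has a unique minimizer $x^*$. The functions in $P(n,1,\kappa)$ are separable. We first collect some standard estimates.

**Lemma 3.1.** *Let $f\in P(n,d,\kappa)$ and $s\ge\max\{1,\|q(x)\|_\infty\}$. Then*

$$\|\nabla F(x)\|\ge\|\psi(q(x))\|/\kappa,\qquad F(x)\le s\|\psi(q(x))\|^2, \tag{3.1}$$

*and for all $\Delta\in R^n$,*

$$F(x+\Delta)\le F(x)+\nabla F(x)^T\Delta+\frac{d+1}{2}\|\Delta\|^2. \tag{3.2}$$

*Every admissible steplength is at least $\epsilon_3/d$.*

*Proof.* The inequalities (3.1) follow from H1 and (2.1). Let $I_j$ be the set of variables on which $q_j$ depends. By H2,

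$$q(x+\Delta)=q(x)+Q(x)\Delta+\delta,\qquad|\delta_j|\le\frac12\sum_{i\in I_j}\Delta_i^2.$$

Since $Q$ is symmetric, each index belongs to at most $d$ of the sets $I_j$. Hence $\|\delta\|_1\le d\|\Delta\|^2/2$. Both $\rho$ and $\psi$ have Lipschitz constant 1, and $\|Q\Delta\|\le\|\Delta\|$, so (3.2) follows. It gives $r_k\ge1-(d+1)\alpha_k/2$. Together with (2.3), this yields $\alpha_k\ge2\epsilon_3/(d+1)\ge\epsilon_3/d$. $\square$

The usual descent argument gives a bound of order $n$, which is part (iii) below. Parts (i) and (ii) lower the exponent by showing that the largest residual can grow only if $F$ decreases.

**Theorem 3.2.** *Let $f\in P(n,d,\kappa)$ and $R\ge1$. Consider a run of length $T$ with $\|q(x_0)\|_\infty\le R$.*

(i) *If the run is admissible, then with $\nu=\epsilon_4/(d\kappa^2)$,*

$$T\le1+\frac{d\kappa^3R}{\epsilon_3\epsilon_4}\,n^{1/(1+\nu)}\ln(2nR). \tag{3.3}$$

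(ii) *If $d=1$ and the run is admissible and exact, then (3.3) holds with $\nu=\epsilon_4/(\kappa^2\ln\kappa)$.*

(iii) *If the run is exact, then $T\le2(d+1)\kappa^2Rn$.*

*Proof.* Write $F_k=F(x_k)$. We have $F_0\le nR$. For $k<T$ we also have $F_k\ge1/2$ and $\|\psi(q(x_k))\|\ge1$. By Lemma 3.1, an exact step decreases $F$ by at least $1/(2(d+1)\kappa^2)$. This proves (iii).

For (i) and (ii) we construct a nondecreasing sequence $s_k\ge\|q(x_k)\|_\infty$, with $s_0=\kappa R$, such that $F_ks_k^\nu$ is nonincreasing. For any $s_k\ge\max\{1,\|q(x_k)\|_\infty\}$, (2.3) and (3.1) give

$$F_{k+1}\le\Big(1-\frac{\epsilon_4\alpha_k}{\kappa^2s_k}\Big)F_k. \tag{3.4}$$

In case (i), H1 and H3 imply $\|Q(x)\|_\infty\le\sqrt d$. Thus $\|q(x_{k+1})-q(x_k)\|_\infty\le d\alpha_k$, and we may take $s_{k+1}=s_k+d\alpha_k$. With $t=d\alpha_k/s_k$, the factor in (3.4) is

$$1-\nu t\le(1+t)^{-\nu}=(s_k/s_{k+1})^\nu.$$

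In case (ii), let $s_k=\max\{\kappa R,\max_{i\le k}\|x_i-x^*\|_\infty\}$, and put $y=x_k-x^*$. By separability, $|y_j|/\kappa\le|q_j(x_k)|\le|y_j|$. Moreover $\partial_jF(x_k)$ has the sign of $y_j$, and

$$\kappa^{-1}\min\{1,|y_j|/\kappa\}\le|\partial_jF(x_k)|\le1.$$

Hence each moving coordinate reaches its optimal value at a steplength of at most $\kappa s_k$. Beyond this steplength $F$ increases strictly, so $\alpha_k\le\kappa s_k$. It follows that

$$s_{k+1}\le\max\{s_k,\alpha_k\}\le\kappa s_k.$$

If $s_{k+1}>s_k$, then $\alpha_k>s_k$, and the factor in (3.4) is at most $e^{-\epsilon_4/\kappa^2}=\kappa^{-\nu}$. Thus $F_ks_k^\nu$ is again nonincreasing.

Now let $\bar s=\kappa Rn^{1/(1+\nu)}$ and $k<T$. If $s_k>\bar s$, then $F_k\le nR(s_0/\bar s)^\nu\le\bar s$. If $s_k\le\bar s$, then (3.1) applies with $s=\bar s$. In both cases $F_k\le\bar s\|\psi(q(x_k))\|^2$. Therefore

$$F_{k+1}\le\Big(1-\frac{\epsilon_3\epsilon_4}{d\kappa^2\bar s}\Big)F_k.$$

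Since $F_0\le nR$ and $F_{T-1}\ge1/2$, we obtain (3.3). $\square$

For comparison, the next lemma treats the least-squares merit function.

**Lemma 3.3.** *Let $f\in P(n,d,\kappa)$ be separable or quadratic, and let $\|q(x_0)\|_\infty\le R$ with $R\ge1$. If $F$ is replaced by $\frac12\|q\|^2$, then a run with exact steps or unit steps has length at most $1+\kappa^2\ln(R\sqrt n)$.*

*Proof.* A unit step changes $q$ into $(I-\bar QQ)q$, where $\bar Q$ is the mean of the Hessian along the step. The matrices $\bar Q$ and $Q$ are either both diagonal or equal. Hence $\|q\|$ is multiplied by at most $1-\kappa^{-2}$. An exact step does at least as well. Since $\|q(x_0)\|\le R\sqrt n$, the bound follows. $\square$

## 4. Worst-Case Examples

### 4.1. Construction of a Separable Problem

In Sections 4.1 and 4.2 we assume

$$1<\kappa\le2,\quad\eta=\kappa-1,\quad\epsilon_3\le\frac1{2\kappa^2},\quad\epsilon_4\le\frac{\eta}{48},\quad n\ge\frac{2}{\eta\epsilon_4}. \tag{4.1}$$

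At each stage of the construction, one group of variables is far from the solution and a slightly smaller group is close to it. A long step brings the first group in and throws the second group out, with little change in the merit function. This step and a following short step put part of the first group exactly at the solution. The two groups then exchange roles. After $O(\log n)$ stages only a bounded number of variables remain in motion, and they zigzag for a long time.

**The objective function.** Let

$$M=\lfloor1/(8\epsilon_4)\rfloor,\qquad p=(1-1/M)^{-1/2}.$$

By (4.1), $M-1\ge1/(12\epsilon_4)\ge4/\eta$. Since $p^2=1+1/(M-1)$, we get

$$p^2\le1+\frac\eta4,\qquad p\le1+\frac\eta8,\qquad\ln p\le6\epsilon_4,\qquad1-\frac1p\ge\frac1{2M}\ge4\epsilon_4. \tag{4.2}$$

Define the continuous function

$$\sigma(t)=\begin{cases}-\kappa&t\le-\kappa,\\ t&-\kappa\le t\le p,\\ p&p\le t\le5,\\ p-(p-1)(t-5)&5\le t\le6,\\ 1&t\ge6,\end{cases} \tag{4.3}$$

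and let $V(t)=\int_0^t\sigma$. For $t\le5$ this is an asymmetric Huber function, of the type which appears in [9]. We shall use repeatedly that $\sigma\le p$ everywhere, that $\sigma\ge1$ on $[1,\infty)$, and that $\sigma$ is nondecreasing on $(-\infty,5]$.

Let $\varphi_0(0)=\varphi_0'(0)=0$ and $\varphi_0''=\max\{1,|\sigma|\}$. Then $\varphi_0''$ takes values in $[1,\kappa]$ and has Lipschitz constant 1. Considering $|t|\le1$ and $|t|\ge1$ separately, we find $\psi(\varphi_0')\varphi_0''=\sigma$. Hence $\rho(\varphi_0'(t))=V(t)$. Put

$$\varphi(t)=\kappa\varphi_0(t/\kappa),\qquad f(x)=\sum_{j=1}^n\varphi(x^{(j)}). \tag{4.4}$$

Then $f\in P(n,1,\kappa)$, and $\varphi$ does not depend on $n$. In the variables $y=x/\kappa$ we have $q_j=\varphi_0'(y_j)$, and the merit function is

$$W(y)=\sum_{j=1}^nV(y_j).$$

A gradient step for $W$ with steplength $\alpha$ is a gradient step for $F$ with steplength $\kappa^2\alpha$, and the ratio in (2.3) is the same. We therefore work with $W$.

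**The groups.** Let $\ell_0=\lceil4/\eta\rceil$ and $\ell_{i+1}=\lceil(1+\eta/2)\ell_i\rceil$. Then

$$1+\eta/2\le\ell_{i+1}/\ell_i\le1+3\eta/4,\qquad\ell_0\le5/\eta,\qquad\ell_1\le9/\eta.$$

Let $K\ge0$ be the largest integer with $M(\ell_K+\ell_{K+1})\le n$. It exists by (4.1). Define

$$N_k=M\ell_{K+1-k}\quad(0\le k\le K+1),\qquad w_k=\frac{N_k}{pN_{k+1}}\quad(0\le k\le K).$$

From (4.2) we obtain

$$1+\eta/3\le w_k\le1+3\eta/4,\qquad p^2N_{k+1}<N_k<\kappa N_{k+1}. \tag{4.5}$$

Choose disjoint sets $S_0,S_1\subset\{1,\ldots,n\}$ of sizes $N_0,N_1$. For $k=0,\ldots,K-1$, choose a partition

$$S_k=E_k\cup C_k\cup S_{k+2},\qquad|E_k|=N_k/M,\qquad|S_{k+2}|=N_{k+2}.$$

Then

$$|S_k\setminus E_k|=N_k/p^2. \tag{4.6}$$

By (4.5) the partition exists and $C_k$ is nonempty. The sets $S_k$ and $S_{k+1}$ are disjoint.

**The steplengths.** The short steplength will be $b=2\kappa/p$, which lies in $[2,4]$. Let

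$$\bar e_K=\frac1p,\qquad\bar e_k=\frac{2\kappa}{p^2}-\frac{w_{k+1}N_{k+2}}{N_k}\quad(0\le k<K).$$

These numbers lie in $[0,4]$, because $w_{k+1}N_{k+2}=N_{k+1}/p<N_k/p^3$. The long steplengths will be

$$a_0=60/\eta,\qquad a_{k+1}=w_k(a_k-1)-\bar e_{k+1}-b\quad(0\le k<K). \tag{4.7}$$

We have $a_{k+1}\ge w_ka_k-10$, so (4.5) gives $a_{k+1}-30/\eta\ge w_k(a_k-30/\eta)$. Hence

$$a_k\ge\frac{30}\eta\Big(1+\prod_{i<k}w_i\Big)\ge\frac{60}{\eta}. \tag{4.8}$$

**The iterates.** We define numbers $e_{kj}$ for $j\in S_k$, and $v_{kj}$ for $j\in S_{k+1}$, backwards in $k$. Set $e_{Kj}=1/p$ and $v_{Kj}=w_K$. For $k<K$, set

$$e_{kj}=\begin{cases}0&j\in E_k,\\2\kappa&j\in C_k,\\2\kappa-v_{k+1,j}&j\in S_{k+2},\end{cases}\qquad v_{kj}=\frac{a_{k+1}+e_{k+1,j}+b}{a_k-1}. \tag{4.9}$$

For $0\le k\le K$, let $Y_k\in R^n$ be given by

$$(Y_k)_j=\begin{cases}a_k+e_{kj}&j\in S_k,\\-v_{kj}&j\in S_{k+1},\\0&\text{otherwise.}\end{cases} \tag{4.10}$$

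The starting point is $x_0=\kappa Y_0$.

**Lemma 4.1.** *For $0\le k\le K$, the numbers $e_{kj}$ lie in $[0,4]$ and have mean $\bar e_k$. The numbers $v_{kj}$ lie in $(1,\kappa)$ and have mean $w_k$, so that*

$$\sum_{j\in S_{k+1}}v_{kj}=N_k/p. \tag{4.11}$$

*If $k<K$ and $j\in S_k\setminus E_k$, then $e_{kj}\ge p$.*

*Proof.* The assertions are clear for $k=K$. Suppose that they hold for $k+1$. The assertions on $e_{kj}$ follow from (4.6), (4.9) and $2\kappa-v_{k+1,j}>\kappa>p$. By (4.7),

$$v_{kj}=w_k+\frac{e_{k+1,j}-\bar e_{k+1}}{a_k-1}.$$

The last term has mean zero, and its absolute value is at most $4\eta/59<\eta/4$. Hence (4.5) gives $1<v_{kj}<\kappa$. $\square$

### 4.2. Lower Bound for Exact Line Search

For a step from a point $y$, let $D(\alpha)$ be the derivative of $W(y-\alpha\nabla W(y))$ with respect to $\alpha$. Let $G=\|\nabla W(y)\|^2$, and let $r$ be the ratio in (2.3). Coordinates equal to zero do not move.

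**Lemma 4.2.** *For $0\le k\le K$, the unique exact steplength at $Y_k$ is $a_k$, and it is admissible.*

*Proof.* The gradient has components $1$ on $S_k$ and $-v_{kj}$ on $S_{k+1}$. Thus

$$D(\alpha)=-\sum_{j\in S_k}\sigma(a_k+e_{kj}-\alpha)+\sum_{j\in S_{k+1}}v_{kj}\,\sigma((\alpha-1)v_{kj}). \tag{4.12}$$

By (4.11), the second sum is always at most $N_k$, and it equals $N_k/p$ for $\alpha\ge7$. Let $\hat\alpha=a_k-1+\min_je_{kj}$, so that $7<\hat\alpha<a_k$. For $\alpha\le\hat\alpha$, the first sum is at least $N_k$, and $D(\alpha)\le0$.

We show that $D(\alpha)$ has the sign of $\alpha-a_k$ for $\alpha>\hat\alpha$. If $k=K$, this follows from

$$D(\alpha)=N_K\big(1/p-\sigma(a_K+1/p-\alpha)\big).$$

Let $k<K$, so that $\hat\alpha=a_k-1$. By (4.6), the indices in $S_k\setminus E_k$ contribute at most $N_k/p$ to the first sum. For $\hat\alpha<\alpha\le a_k$ they contribute exactly $N_k/p$, since the corresponding arguments of $\sigma$ lie in $[p,5]$. Hence

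$$D(\alpha)\ge-|E_k|\,\sigma(a_k-\alpha)\qquad(\alpha>\hat\alpha),$$

with equality when $\alpha\le a_k$. This gives the required sign. Therefore $a_k$ is the unique minimizer along the ray.

It remains to check (2.3). By Lemma 4.1,

$$N_k\le G=N_k+\sum_{j\in S_{k+1}}v_{kj}^2\le3N_k.$$

On $[7,a_k-6]$ we have $D=-N_k(1-1/p)\le-4\epsilon_4N_k$. This interval has length at least $3a_k/4$, and $D\le0$ on $[0,a_k]$. So $W$ decreases by at least $3\epsilon_4a_kN_k$, and $r\ge\epsilon_4$.

On the other hand, (4.12) gives $-D\le(p+\kappa/p)N_k\le4N_k$ on $[0,2]$. For $\alpha\ge2$ it gives $-D\le(p-1/p)N_k\le N_k/4$. Hence $r\le8/a_k+1/4<1-\epsilon_3$. $\square$

Let $Z_k$ be the point reached by this step. Its coordinates are $e_{kj}$ on $S_k$, $(a_k-1)v_{kj}$ on $S_{k+1}$, and zero elsewhere.

**Lemma 4.3.** *For $0\le k<K$, the unique exact steplength at $Z_k$ is $b$. It is admissible and leads to $Y_{k+1}$.*

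*Proof.* For $j\in S_{k+1}$, (4.9) gives $(Z_k)_j=a_{k+1}+e_{k+1,j}+b\ge60$. The gradient has components $1$ on $S_{k+1}$, $p$ on $S_k\setminus E_k$, and zero elsewhere. Since $pb=2\kappa$, the steplength $b$ leads to $Y_{k+1}$. We have

$$D(\alpha)=-\sum_{j\in S_{k+1}}\sigma((Z_k)_j-\alpha)-p\sum_{j\in S_k\setminus E_k}\sigma(e_{kj}-p\alpha).$$

On $[0,50]$ the first sum equals $N_{k+1}$, and $D$ is nondecreasing. It is strictly increasing near $b$, because $C_k$ is nonempty. By (4.11),

$$D(b)=-N_{k+1}+p\sum_{j\in S_{k+2}}v_{k+1,j}=0.$$

For $\alpha\ge50$, (4.5) and (4.6) give $D(\alpha)\ge-pN_{k+1}+\kappa N_k/p>0$. Thus $b$ is the unique minimizer.

By (4.6), $G=N_k+N_{k+1}\le3N_{k+1}$. On $[0,1]$ we have $D\le-N_{k+1}$. Hence $r\ge1/(3b)\ge1/12>\epsilon_4$.

For the other inequality in (2.3), we compute $bG(1-r)=bG-W(Z_k)+W(Y_{k+1})$ coordinate by coordinate. The set $S_{k+1}$ contributes zero. A coordinate in $S_k\setminus E_k$ moves from $2\kappa-v$ to $-v$, where $v=0$ on $C_k$ and $v=v_{k+1,j}$ on $S_{k+2}$. Since $V(t)=pt-p^2/2$ on $[p,5]$, it contributes

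$$bp^2-V(2\kappa-v)+V(-v)=(p+v)^2/2.$$

By the Cauchy-Schwarz inequality and $w_{k+1}\ge p$,

$$\sum_{j\in S_{k+2}}v_{k+1,j}^2\ge N_{k+2}w_{k+1}^2\ge N_{k+1}.$$

Summing with the help of (4.6) and (4.11), we get $bG(1-r)\ge(N_k+3N_{k+1})/2$. Since $b\le2\kappa$ and $N_k\le\kappa N_{k+1}$,

$$1-r\ge\frac{\kappa+3}{4\kappa(\kappa+1)}\ge\frac1{2\kappa^2}\ge\epsilon_3.\qquad\square$$

The last part of the run is a two-step zigzag of the kind familiar from steepest descent [1].

**Lemma 4.4.** *Starting from $Z_K$, at least $(a_K-12)/3$ consecutive exact steps are unique and admissible, and each starts at a point with $\|y\|_\infty\ge12$.*

*Proof.* Let $\lambda=N_{K+1}/N_K$. By (4.5), $1/2<p\lambda<1/p<1$. Consider a point whose coordinates equal $u\in\{1/p,-p\lambda\}$ on $S_K$, equal $z\ge12$ on $S_{K+1}$, and vanish elsewhere. The point $Z_K$ has this form, with $z=(a_K-1)w_K\ge a_K$. At such a point,

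$$D(\alpha)=-N_K\big(\lambda\sigma(z-\alpha)+u\,\sigma((1-\alpha)u)\big).$$

Put $\alpha^*=1+\lambda/u^2$. Then $\alpha^*\le3$, and $(1-\alpha^*)u=-\lambda/u$ is the other element of $\{1/p,-p\lambda\}$. On $[0,\alpha^*]$ and slightly beyond,

$$D(\alpha)=N_Ku^2(\alpha-\alpha^*).$$

On $[0,6]$ the function $D$ is nondecreasing, because $z-\alpha\ge6$ and $|(1-\alpha)u|\le5$. For $\alpha\ge6$ we have $|(1-\alpha)u|\ge1$, and so $D(\alpha)\ge N_K(|u|-p\lambda)\ge0$.

Hence $\alpha^*$ is the unique minimizer. Since $D$ is linear on $[0,\alpha^*]$, we have $r=1/2$, and the step is admissible. It exchanges the two values of $u$ and reduces $z$ by at most 3. The argument can be repeated as long as $z\ge12$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Assume (4.1). For the function $f\in P(n,1,\kappa)$ in (4.4), there is an exact and admissible run with*

$$\|q(x_0)\|_\infty\le\frac{65}{\kappa-1},\qquad T\ge2\epsilon_4\,n^{\,1-15\epsilon_4/(\kappa-1)}.$$

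*At every step of this run the exact steplength is unique.*

*Proof.* For $t\ge0$ we have $\varphi_0'(t)\le t+5(p-1)\le t+1$. On $[-\kappa,0]$ we have $|\varphi_0'|\le4$. Hence $\|q(x_0)\|_\infty\le a_0+5\le65/\eta$.

By Lemmas 4.2 and 4.3, exact line search generates $Y_0,Z_0,Y_1,\ldots,Y_K,Z_K$, and then the steps of Lemma 4.4. Each of these steps starts at a point with $\|q\|_\infty\ge\|y\|_\infty\ge12$, so they form a run. By (4.8),

$$T\ge\frac{a_K-12}{3}\ge\frac{10}{\eta}\prod_{i<K}w_i=\frac{10}{\eta}\,\frac{N_0}{N_K}\,p^{-K}.$$

The maximality of $K$ gives $n<3N_0$. Also $N_K=M\ell_1\le9/(8\eta\epsilon_4)$. Finally, $(1+\eta/2)^K\le n$ and $\ln(1+\eta/2)\ge2\eta/5$, so (4.2) gives $p^K\le n^{15\epsilon_4/\eta}$. Thus

$$T\ge\frac{80}{27}\,\epsilon_4\,n^{1-15\epsilon_4/\eta}.\qquad\square$$

**Corollary 4.6.** *Fix $\kappa\in(1,2]$ and $R\ge65/(\kappa-1)$. Consider runs for functions in $P(n,1,\kappa)$ with $\|q(x_0)\|_\infty\le R$.*

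(i) *Fix $\epsilon_3\le1/(2\kappa^2)$ and $\epsilon_4\le(\kappa-1)/48$. Let $T_n$ be the greatest length of an exact and admissible run. Then every limit point $\theta$ of $\ln T_n/\ln n$ satisfies*

$$\frac{\epsilon_4}{5(\kappa-1)}\le1-\theta\le\frac{15\epsilon_4}{\kappa-1}.$$

(ii) *For all large $n$, the greatest length of an exact run, admissible or not, lies between $(\kappa-1)n/(21\ln n)$ and $4\kappa^2Rn$.*

*Proof.* The right inequality in (i) follows from Theorem 4.5. In Theorem 3.2(ii) we have $\nu\ge\epsilon_4/(4\eta)$, and $\epsilon_4/(4\eta)\le1/192$. Hence $1-\theta\ge\nu/(1+\nu)\ge\epsilon_4/(5\eta)$.

For (ii), apply Theorem 4.5 with $\epsilon_3=1/8$ and $\epsilon_4=\eta/(15\ln n)$. This gives a run of length at least $2\eta n/(15e\ln n)$. The upper bound is Theorem 3.2(iii). $\square$

**Remark.** The values $\epsilon_3=0.1$ and $\epsilon_4=10^{-4}$ are allowed in (4.1) with $\kappa=2$, and give $T=\Omega(n^{0.9985})$. The thresholds in [8] are $h_j=\max\{2.5,10^{-3}q_j(x_0)\}$. When the example is scaled to $h=2.5$, its initial residuals are at most $162.5$ in absolute value, so this rule does give $h_j=2.5$ for all $j$. By Lemma 3.3, exact line search on the least-squares merit function needs only $O(\log n)$ steps from the same starting point.

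### 4.3. Other Steplength Rules

The preceding example uses very long steps, which suggests bounding the steplength. The next theorem shows that polynomial growth then occurs as soon as sparse coupling is allowed.

**Theorem 4.7.** *Let $\kappa>1$ and $\tau=(\kappa-1)/(\kappa+1)$.*

(i) *Let $B>4/\tau^2$ be an integer and $\gamma=\frac12-\ln(2/\tau)/\ln B$. For every $n$ there are a quadratic $f\in P(n,B+2,\kappa)$ and a point $x_0$ with $\|q(x_0)\|_\infty=2$ such that every complete run from $x_0$ satisfies*

$$\sum_{k<T}\alpha_k\ge\Big(\frac n{2B}\Big)^\gamma.$$

*In particular, $T=\Omega(n^\gamma)$ if the steplengths are bounded independently of $n$.*

(ii) *Let $f\in P(n,d,\kappa)$ be quadratic and $\|q(x_0)\|_\infty\le R$. If a run satisfies $r_k\ge\epsilon_4$ and $0<\alpha_-\le\alpha_k\le\alpha_+$ for all $k<T$, then $T\le C\sqrt n$, where $C$ depends only on $\kappa,R,\epsilon_4,\alpha_-,\alpha_+$.*

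*Proof.* (i) Take the deepest complete $B$-ary tree with at most $n$ vertices. Its depth $\ell$ satisfies $B^\ell>n/(2B)$. Add isolated vertices to obtain $n$ vertices, and let $A$ be the adjacency matrix. We have $A=U+U^T$, where each row of $U$ marks the children of one vertex. These rows have disjoint supports, so $\|A\|\le2\sqrt B$. Put

$$Q=\frac1{1+\tau}\Big(I-\frac{\tau A}{2\sqrt B}\Big),\qquad f(x)=\frac12x^TQx.$$

Then $f\in P(n,B+2,\kappa)$. Choose $x_0$ so that all components of $q(x_0)$ equal 2.

Let $u^T$ be the row belonging to the root in the nonnegative matrix

$$Q^{-2}=(1+\tau)^2\sum_{i\ge0}(i+1)\Big(\frac{\tau A}{2\sqrt B}\Big)^i.$$

The paths from the root to the $B^\ell$ leaves give

$$\|u\|_1\ge(\tau\sqrt B/2)^\ell=B^{\ell\gamma}\ge(n/(2B))^\gamma.$$

Since $q(x_{k+1})=q(x_k)-\alpha_kQ^2\psi(q(x_k))$ and $|\psi|\le1$, step $k$ reduces $u^Tq$ by at most $\alpha_k$. But $u^Tq(x_0)=2\|u\|_1$ and $u^Tq(x_T)\le\|u\|_1$. This proves (i).

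(ii) Here $F$ is convex and $F(x^*)=0$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_-F(x_k)+\frac{\alpha_+}{\epsilon_4}\big(F(x_k)-F(x_{k+1})\big).$$

We have $\|x_0-x^*\|^2\le\kappa^2R^2n$ and $F(x_0)\le nR$. Summing and using the monotonicity of $F(x_k)$, we get $F(x_k)=O(n/k)$. Thus $F=O(\sqrt n)$ after $\lceil\sqrt n\rceil$ steps. By (3.1), each further step of the run reduces $F$ by at least $\epsilon_4\alpha_-/\kappa^2$. $\square$

As $B$ grows, $\gamma$ tends to $1/2$. So the exponent in (ii) cannot be lowered uniformly over the sparsity bound $d$. Both parts apply to unit steps and to Armijo backtracking from a fixed trial steplength.

Finally, we show that no choice of admissible steps can remove the linear dependence on $R$ in (3.3) for all $\kappa$. The oscillation across a valley is the one studied by Asl and Overton [2]. To retain it for a smooth merit function, we let the slope of the valley walls grow logarithmically. The Goldstein test then keeps all iterates away from the smooth valley floor.

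**Theorem 4.8.** *For any $\epsilon_3,\epsilon_4\in(0,1/2)$ there are $\kappa>1$, $c>0$ and $f\in P(2,1,\kappa)$ with the following property. For every sufficiently large $R$ there is a point $x_0$ with $\|q(x_0)\|_\infty=R$ from which every complete admissible run has length at least $cR$.*

*Proof.* Let $\mu=\epsilon_3/2$. Choose $\beta\ge2$ so that

$$\mu(1+\ln(\beta/2))\ge\max\{\epsilon_4^{-1/2},3/\mu\}. \tag{4.13}$$

Denote the variables by $(t,z)$. Let $q_2(z)=z$, and let $q_1(t)$ be the odd function with

$$q_1'(t)=\mu\big(1+\ln\min\{\beta,\max\{1,\mu|t|\}\}\big).$$

Then $q$ is the gradient of a separable function. Rescaling both variables by the factor $\mu(1+\ln\beta)$, as in (4.4), puts this function in $P(2,1,1+\ln\beta)$. The rescaling changes neither the residuals nor the ratios (2.3), so we keep the variables $(t,z)$.

The function $V_1=\rho\circ q_1$ is even and convex, and $V_1'=q_1'$ on $[1/\mu,\infty)$. Thus $F$ is convex, and the ratio $r$ is nonincreasing in the steplength.

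Let $\bar\alpha=2\beta/\mu^2$. Suppose that $1/\mu\le t\le\beta/\mu$ and $z\ge1+\bar\alpha$, and put $\omega=V_1'(t)\ge\mu$. For $s\in[1/\mu,\beta/\mu]$, the steplength which takes $t$ to $-s$ is $(t+s)/\omega\le\bar\alpha$. It satisfies

$$1-r=\frac{\omega}{1+\omega^2}\Big(\omega+\frac{V_1(s)-V_1(t)}{t+s}\Big). \tag{4.14}$$

First take $s=1/\mu$, and write $\xi=\mu t$. Then $V_1(t)-V_1(s)=\xi\ln\xi$. The bracket in (4.14) equals $\mu(1+(\ln\xi)/(\xi+1))$, which is at most $2\mu$. So $1-r\le\mu<\epsilon_3$, and this step is too short.

Next take $s=\beta/\mu$. If $t\ge s/2$, then (4.13) gives $\omega^2\ge1/\epsilon_4$, and so $r\le1/(1+\omega^2)<\epsilon_4$. If $t<s/2$, then (4.13) gives

$$\frac{V_1(s)-V_1(t)}{t+s}\ge\frac{V_1'(s/2)}3\ge\frac1\mu\ge\frac1\omega,$$

and so $r\le0$. In both cases this step is too long.

Every admissible steplength lies between these two. Hence the step keeps $|t|$ in $[1/\mu,\beta/\mu]$ and reduces $z$ by at most $\bar\alpha$. The same holds for negative $t$ by symmetry. Starting from $(1/\mu,R)$, a complete run therefore has length at least $(R-1-\bar\alpha)/\bar\alpha$. $\square$

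## 5. Remarks

The lower bounds also hold for problems (1.1) with active constraints. Append a variable $\zeta$, the objective term $(\zeta+1)^2/2$ and the constraint $\zeta\ge0$. Start with $\zeta=0$, multiplier 1 and slack 0. The three new components of the Kuhn-Tucker residual of [8] vanish, so the new variables do not move during the gradient phase. This can be repeated any number of times. Assumptions A1 and A2 of [8] hold at the solution of the resulting problem. Hence these assumptions, even with strong convexity, diagonal second derivatives and bounded initial residuals, do not give NGTN algorithm an iteration bound which is polylogarithmic in $n$.

The results concern the merit function and the steplength rule. The example problems themselves are easy, as Lemma 3.3 shows. Theorem 4.5 assumes exact arithmetic and uses a specially chosen starting point, and its constant is small, so it does not predict the iteration counts reported in [8]. The constants in Theorem 4.8 are also far from practical values. The upper bounds are proved only under H1–H3.

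One question remains open. Theorem 4.5 gives growth in $n$ for exact steps, Theorem 4.7 gives growth in $n$ for all bounded steps, and Theorem 4.8 gives growth in $R$ for all admissible steps. We do not know whether, for fixed $d$, $\kappa$ and $R$, there are problems and starting points for which every complete admissible run has length growing polynomially in $n$.
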